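\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bR}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\lo}{\underline\lambda}
\newcommand{\hi}{\overline\lambda}
\newcommand{\wald}{\theta^{\mathrm W}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\dist}{dist}

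\title{Average Treatment Effects without Overlap in an Instrumental Variable Model with Multivariate Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what the instrumental variable multivariate quantile model identifies when the instrument shifts the treatment at only some latent ranks.
Under one-sided noncompliance with a scalar outcome, the average treatment effect is identified only if the ranks of compliers have full support.
We show that this requirement disappears with two or more outcomes.
For a uniform reference distribution, the average effect is point identified if and only if the ranks of compliers cover the boundary of the rank space.
The remaining ranks, which may hold nearly the whole population, need never be treated.
For an arbitrary reference distribution, we characterize all identified weighted average effects.
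Under smoothness conditions, we construct a root-$n$ consistent estimator with a standard normal $t$-ratio despite the absence of overlap.
We also show that an arbitrarily small group of always-takers outside the complier support can destroy identification at every complier rank, which cannot happen with a scalar outcome.

\bigskip
\noindent
{\small\textbf{Keywords---} IVQR, multivariate quantiles, optimal transport, overlap, extrapolation}
\end{abstract}

\section{Introduction}

Kono (2026) extends the instrumental variable quantile regression (IVQR) model of Chernozhukov and Hansen (2005) to a vector of $p$ outcomes.
Each potential outcome is the gradient of a convex function, evaluated at a latent rank with a known distribution on a convex set $\cU\subset\bR^p$.
He proves that the structural functions are locally identified under a completeness condition, and globally identified if, in addition, the treatment is available only to those who are offered it.

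In that design, completeness requires the ranks of the treated to fill $\cU$.
This is an overlap condition on an unobservable, and simple selection rules violate it.
If participation has a fixed cost, for example, a whole region of types never participates.
We ask what can be learned about the average treatment effect (ATE) in such cases.

With a scalar outcome, the answer is a pair of bounds.
On an interval of ranks that is never treated, the treated quantile function can be raised or lowered without changing the data, and the ATE moves with it.
One might expect matters to be worse with several outcomes, since the structural function has more directions in which to move.

Our main result is that they are better.
Suppose that $p\ge2$ and that the rank is uniformly distributed, as in the common choice $U[0,1]^p$.
Under one-sided noncompliance, the ATE is point identified if and only if the support of the compliers' ranks contains the boundary of $\cU$.
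The compliers may form an arbitrarily thin layer.
We need no model of selection, no regularity of their support, and no smoothness of the competing structural functions.
The gain is specific to averages: in the region without compliers the structural function is unidentified at every point, and no variance or covariance of the treated outcomes is identified.

The reason is that the treatment effect, as a function of the rank, is a gradient.
Its integral over a region is determined by the values of its potential on the boundary of the region.
When the boundary is connected, these values can be recovered, up to an irrelevant constant, by integrating the effect along it.
In one dimension the boundary of an interval consists of two points, and this step fails.

We develop the result in three directions.
First, we write the ATE as an explicit matrix-weighted average of the compliers' effects.
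The formula holds with two-sided noncompliance as well, and it bounds the distance between the ATE and the Wald ratio by the heterogeneity of effects among compliers alone.
Second, we show that identification survives a small number of always-takers whose ranks are shared with compliers, but can fail at every complier rank when always-takers occur elsewhere.
Third, we construct an estimator of the ATE that converges at the parametric rate without knowledge of the complier support.

\bigskip
\noindent
\textbf{Related literature.}
The closest work is Kono (2026), whose argument for recovering ranks under one-sided noncompliance is our starting point.
His identification results do not cover the designs studied here, because his Lemma C.1 shows that completeness implies full support.
For scalar outcomes, Vuong and Xu (2017) and W\"uthrich (2020) show that the model extrapolates from compliers to other individuals of the same rank.
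We extrapolate to ranks at which there are no compliers.

Other routes from the local effect of Imbens and Angrist (1994) to the ATE restrict the dependence between selection and outcomes (Brinch et al., 2017; Chernozhukov et al., 2024) or deliver bounds (Mogstad et al., 2018; Tan et al., 2026).
Khan and Tamer (2010) show that thin overlap can rule out root-$n$ estimation.
Santos (2011) and Severini and Tripathi (2012) study functionals that are estimable in linear nonparametric IV models although the structural function is unidentified.
The ATE turns out to be such a functional in the present nonlinear model, under a condition on supports.

Multivariate quantiles based on optimal transport are developed by Carlier et al.\ (2016), Hallin et al.\ (2021), and Ghosal and Sen (2022).
Kono (2026) and Braun et al.\ (2026) note that the resulting counterfactuals depend on the reference distribution.
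We find that this choice also decides whether the ATE is identified.
Integrating a gradient allocation by parts is a familiar device in multidimensional screening (Armstrong, 1996; Rochet and Chon\'e, 1998).
To our knowledge, it has not been used to replace overlap.

\bigskip
\noindent
\textbf{Organization:}
Section \ref{sec:model} sets up the model, Section \ref{sec:id} gives the identification results, and Section \ref{sec:est} treats estimation.
Section \ref{sec:conc} discusses their scope.
The Appendix collects the results we cite, a stability theorem, and the proofs.

\section{IV multivariate quantile model without overlap}\label{sec:model}

\subsection{Model}

We observe an outcome $Y\in\bR^p$, a treatment $D\in\{0,1\}$, and an instrument $Z\in\{0,1\}$ with $0<\bP(Z=1)<1$.
Covariates are suppressed.
The known reference distribution $\mu$ has a density $f$ on $\bR^p$, and its support $\cU$ is compact and convex.
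We write $T_\#\rho$ for the image of a measure $\rho$ under a map $T$.

Fix $0<\lo<\hi$ and put $K\coloneqq\hi/\lo$.
Let $\cQ$ be the set of pairs $q=(\nabla\varphi_0,\nabla\varphi_1)$ such that $\varphi_d\in C^2(\bR^p)$ and the eigenvalues of $D^2\varphi_d$ lie in $(\lo,\hi)$ everywhere.
Each such $q_d$ is a diffeomorphism of $\bR^p$.
For the latent rank $U$, define
\[
\pi_z(u)\coloneqq\bP(D=1\mid U=u,Z=z),\qquad \pi\coloneqq\pi_1-\pi_0,\qquad c\coloneqq\int\pi\,d\mu .
\]

\begin{assumption}\label{ass:model}
\mbox{}
\begin{itemize}
\item[(A1)] $Y=q_D^*(U)$, $U\mid Z\sim\mu$, and the potential outcome $Y_d$ has distribution $(q_d^*)_\#\mu$.
\item[(A2)] $q^*=(\nabla\varphi_0^*,\nabla\varphi_1^*)\in\cQ$.
\item[(A3)] $\pi\ge0$ and $c>0$.
\end{itemize}
\end{assumption}

We maintain this assumption throughout.
Condition (A1) follows from instrument independence and rank similarity (Kono, 2026, Proposition 2.1).
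Under \textit{one-sided noncompliance}, meaning $\pi_0=0$, Condition (A3) only says that someone takes the treatment.

We call $\gamma(du)\coloneqq\pi(u)\mu(du)$ the rank measure of compliers, and $S\coloneqq\supp\gamma$ the \textit{complier support}.
A \textit{hole} is a bounded connected component of $\bR^p\setminus S$.
With $P_{d,z}\coloneqq\bP(Y\in\cdot,D=d\mid Z=z)$, the outcome distributions of compliers are observable:
\[
\nu_d\coloneqq\frac{P_{d,d}-P_{d,1-d}}{c}=(q_d^*)_\#\bar\gamma,\qquad\text{where }\bar\gamma\coloneqq\gamma/c .
\]

Competing structural functions need not belong to $\cQ$.
They need only be cyclically monotone, that is, selections from the subdifferential of a convex function.

\begin{definition}\label{def:oe}
A pair $q=(q_0,q_1)$ of cyclically monotone maps on $\cU$ is \textit{observationally equivalent} to $q^*$ if there are $(\tilde U,\tilde D,\tilde Z)$ such that $\tilde U\mid\tilde Z\sim\mu$ and $(q_{\tilde D}(\tilde U),\tilde D,\tilde Z)$ is distributed as $(Y,D,Z)$.
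A functional of $q$ is \textit{identified} if it is well defined and takes the same value at all such $q$.
It is \textit{identified in $\cQ$} if this holds for all such $q\in\cQ$.
\end{definition}

For a weight $w\in L^1(\bR^p)$ that vanishes outside $\cU$, let
\[
\theta_w(q)\coloneqq\int_\cU\bigl(q_1(u)-q_0(u)\bigr)w(u)\,du .
\]
We write $\theta\coloneqq\theta_f$, so that the ATE is $\theta^*\coloneqq\theta(q^*)=\bE[Y_1-Y_0]$.
In terms of the effect $\tau\coloneqq q_1^*-q_0^*$, the Wald ratio is
\[
\wald\coloneqq\frac{\bE[Y\mid Z=1]-\bE[Y\mid Z=0]}{c}=\int\tau\,d\bar\gamma .
\]

\begin{example}\label{ex:shell}
In the portfolio model of Kono (2026, Example 1), $\varphi_d^*(u)$ is the indirect utility of type $u$ under status $d$.
Suppose that an eligible individual enrolls when $\varphi_1^*(U)-\varphi_0^*(U)$ covers a fixed cost.
If enrollment makes it cheaper to depart from a default portfolio, then those with pronounced tastes enroll and those with moderate tastes do not.

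Specifically, let $\mu$ be uniform on the unit ball, and let the utility from a departure $y$ be $U'y-\norm{y}^2/(2+2d)$.
Then $q_d^*(u)=(1+d)u$, and the gain from enrolling is $\norm{U}^2/2$.
With a fixed cost $r^2/2$, where $0<r<1$, we obtain
\begin{equation}\label{eq:shell}
\pi_0=0,\qquad \pi(u)=\mathbf 1\{\norm u\ge r\},\qquad c=1-r^p .
\end{equation}
The ball $\{\norm u<r\}$ is a hole, and its population share tends to one as $r\to1$.
The analyst is not assumed to know the utility function or the selection rule.
\end{example}

\subsection{Relevant Models}\label{sec:relevant}

\textbf{Scalar outcomes}.
For $p=1$, every observationally equivalent $q\in\cQ$ satisfies
\[
\nu_0(-\infty,q_0(u)]=\nu_1(-\infty,q_1(u)],\qquad \sum_d P_{d,0}(-\infty,q_d(u)]=\mu(-\infty,u] .
\]
If $u\in\Int S$, the first equation forces $q_0(u)$ and $q_1(u)$ to deviate from the truth in the same direction, and the second then rules out any deviation.
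This is essentially the argument of Vuong and Xu (2017).
Identification at a complier rank is thus unaffected by what happens at other ranks.

\bigskip
\noindent
\textbf{Monotone maps}.
Suppose we required only $(u-v)'(q_d(u)-q_d(v))\ge0$ for all $u,v$.
We could then add to $q_1^*$ a small multiple of any smooth vector field supported on never-treated ranks, and change the ATE in any direction.
Our positive results therefore come from the requirement that $q_d$ be a gradient, which has no content when $p=1$.

\section{Identification}\label{sec:id}

Our main theorem determines which weighted averages of the treatment effect are identified.
It places no condition on the shape of $S$.

\begin{theorem}\label{thm:main}
Suppose that noncompliance is one-sided.
\begin{itemize}
\item[(i)] If $p=1$, then $\theta_w$ is identified if and only if $w=0$ almost everywhere outside $S$.
\item[(ii)] If $p\ge2$, then $\theta_w$ is identified if and only if $w$ is almost everywhere constant on each connected component of $\bR^p\setminus S$.
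\end{itemize}
The same conditions characterize identification in $\cQ$.
\end{theorem}

In particular, for $p\ge2$ the Lebesgue average of $\tau$ over each hole is identified, although nobody in a hole is ever treated.
Let $\mathcal Y_0\coloneqq\supp P_{0,0}$.

\begin{corollary}\label{cor:ate}
Suppose that noncompliance is one-sided, $p\ge2$, and $\mu$ is uniform on $\cU$.
The following are equivalent:
\begin{itemize}
\item[(a)] the ATE is identified;
\item[(b)] $\partial\cU\subset S$;
\item[(c)] $\partial\mathcal Y_0\subset\supp\nu_0$.
\end{itemize}
\end{corollary}

Condition (c) involves only the observed distribution.
It says that the offer draws some people out of the untreated group near every boundary point of the support of untreated outcomes.

The next result shows that the conclusion does not extend to nonlinear moments.

\begin{proposition}\label{prop:only}
Suppose that noncompliance is one-sided and $S\ne\cU$.
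Then $q_1(u)$ is not identified in $\cQ$ at any $u\in\cU\setminus S$.
If $F\in C^2(\bR^p)$ and $\int F(q_1)\,d\mu$ is identified in $\cQ$, then $D^2F=0$ on $q_1^*(\Int\cU\setminus S)$.
\end{proposition}

Hence, when the ATE is identified without overlap, no entry of the covariance matrix of $Y_1$ is.

\begin{remark}
For any $\mu$ and $p\ge2$, the condition $\partial\cU\subset S$ identifies $\int_\cU\tau\,du$, an average that gives positive weight to every rank.
The ATE itself is identified only if $f$ is also constant on every hole.
For the spherical reference of Hallin et al.\ (2021), $f(u)\propto\norm u^{1-p}$, so the ATE requires $S=\cU$, whereas $\bE[\norm U^{p-1}\tau(U)]$ requires only $\partial\cU\subset S$.
\end{remark}

\subsection{Outline of the proof of Theorem \ref{thm:main}}

The data determine $q_0^*$ on $\cU$ and $q_1^*$ on $S$, and nothing else.
Necessity follows by adding to $\varphi_1^*$ a small smooth function supported outside $S$.

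For sufficiency, let $\kappa$ be the difference between a competing potential and $\varphi_1^*$, and let $H$ be a hole.
If $\partial H$ is smooth, then $\kappa$ is constant on each of its components, and the divergence theorem gives $\int_H\nabla\kappa=0$.
In general, $\partial H$ need not be rectifiable, and the competitor may have kinks along it.
We use convexity to show that $|\kappa(x)-\kappa(y)|\le\hi\norm{x-y}^2/2$ on $S$.
Whitney's extension theorem then lets us replace $\mathbf 1_H\nabla\kappa$ by a Lipschitz vector field that has the same integral, compact support, and a symmetric derivative.
Such a field integrates to zero when $p\ge2$.

\subsection{The ATE as a Weighted Complier Effect}

We now allow always-takers, and strengthen $\partial\cU\subset S$ to a quantitative condition.

\begin{assumption}\label{ass:collar}
We have $p\ge2$, and $\mu$ is uniform on $\cU$.
For some $b_0,\underline\pi>0$, it holds that $\pi\ge\underline\pi$ almost everywhere on the \textit{collar} $\{u\in\cU\mid\dist(u,\partial\cU)\le b_0\}$.
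\end{assumption}

Let $\eta$ be any Lipschitz function on $\cU$ that equals one on $\partial\cU$ and vanishes outside the collar.
Define the matrix
\begin{equation}\label{eq:M}
M(u)\coloneqq\frac{c}{\pi(u)}\left(\eta(u)I+\frac{(u'\nabla\eta(u))I-\nabla\eta(u)\,u'}{p-1}\right)
\end{equation}
on the collar, and $M\coloneqq0$ elsewhere.
It is essentially bounded.
Let $\omega^2$ be the largest eigenvalue of $\int(M-I)(M-I)'d\bar\gamma$, and let $W_2$ denote the $2$-Wasserstein distance.

\begin{theorem}\label{thm:weights}
Under Assumption \ref{ass:collar}, every $\chi\in C^2(\bR^p)$ satisfies
\begin{equation}\label{eq:reweight}
\int\nabla\chi\,d\mu=\int M\nabla\chi\,d\bar\gamma .
\end{equation}
In particular, $\int M\,d\bar\gamma=I$ and $\theta^*=\int M\tau\,d\bar\gamma$.
Moreover,
\begin{equation}\label{eq:wald}
\norm{\theta^*-\wald}^2\le\omega^2\int\norm{\tau-\wald}^2d\bar\gamma\le\omega^2K\left(W_2^2(\nu_0,\nu_1)-\norm{\wald}^2\right).
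\end{equation}
If $\cU$ is the unit ball and $\pi$ is as in \eqref{eq:shell}, a suitable $\eta$ gives
\begin{equation}\label{eq:ball}
M(u)=I+\frac{r^p}{(p-1)\norm u^p}\left(I-p\frac{uu'}{\norm u^2}\right)\ \text{ on }S,\qquad \omega^2=\frac{1-c}{p-1},
\end{equation}
and this constant in the first inequality of \eqref{eq:wald} cannot be improved.
\end{theorem}

The weights are matrices, so the average effect on one outcome draws on the compliers' effects on the others.
By \eqref{eq:wald}, if $\nu_1$ is a translate of $\nu_0$, then the Wald ratio equals the ATE, however heterogeneous the effects inside the holes are.
The constant in \eqref{eq:ball} is below one for every complier share.
The matrix in \eqref{eq:ball} is the classical field around an insulating ball in a conducting shell, as in the coated spheres of Hashin and Shtrikman (1962).

\begin{remark}
The weighting can reverse the sign of the Wald ratio.
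In design \eqref{eq:shell}, let $\varphi_1^*-\varphi_0^*=\delta u^1(\norm u^2-1-a)$ on $\cU$, with $\delta>0$ small.
By the divergence theorem, the first coordinate of the ATE is $-\delta a$, and that of the Wald ratio is $\delta(r^p(1-r^2)/c-a)$.
For small $a>0$, both are identified and their signs differ.
\end{remark}

\subsection{Identification with Always-Takers}

Theorem \ref{thm:weights} expresses the ATE through the ranks of compliers.
With always-takers, those ranks may themselves be unidentified.
The next theorem shows that the location of the always-takers matters, and not only their number.

\begin{theorem}\label{thm:two}
\mbox{}
\begin{itemize}
\item[(i)] If $\pi_0\le\pi/(8K^3)$, then the conditions of Theorem \ref{thm:main} characterize identification of $\theta_w$ in $\cQ$.
\item[(ii)] Let $p\ge2$ and $\lo<1<2<\hi$.
Take $\mu$ and $q^*$ from Example \ref{ex:shell}, and let
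\[
\pi_0=\epsilon\beta,\qquad\pi_1=\epsilon\beta+\mathbf 1\{\norm u\ge1/2\},
\]
where $\beta\ge0$ is a nonzero smooth radial function supported in $\{\norm u\le1/8\}$.
There are $\epsilon_0,c_0>0$ such that the following holds for all $\epsilon\in(0,\epsilon_0)$.
At no $u\in S$ is any of $q_0(u)$, $q_1(u)$, and $q_1(u)-q_0(u)$ identified in $\cQ$.
The values of $\theta(q)$ over observationally equivalent $q\in\cQ$ include a ball of radius $c_0\epsilon$.
\end{itemize}
\end{theorem}

Given $K$, the condition in (i) is observable, as it reads $8K^3P_{1,0}\le P_{1,1}-P_{1,0}$.
We have not optimized its constant.
In (ii), compliance is perfect at every rank in $S$.
The always-takers can nevertheless be moved within the hole, and since the distribution of ranks is fixed, moving them displaces the ranks of everyone else.
Section \ref{sec:relevant} shows that this cannot affect the interior of $S$ when $p=1$.

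\section{Estimation}\label{sec:est}

\subsection{The Estimator}

Formula \eqref{eq:reweight} does not directly give an estimator, because neither the ranks nor $\pi$ are observed.
We first estimate the structural functions by minimum distance and then correct the implied ATE, in the spirit of Chernozhukov et al.\ (2022).

Let $t$ be the smallest integer above $p/2$, and put $m\coloneqq t+2$ and $s\coloneqq5t+3$.
For a constant $L$, let $\cQ_s$ consist of the $q\in\cQ$ such that $\norm{q_d(0)}\le L$, $\varphi_d\in C^s(\bR^p)$, and the derivatives of $\varphi_d$ of orders $3,\dots,s$ are bounded by $L$.

\begin{assumption}\label{ass:smooth}
Noncompliance is one-sided, and $q^*\in\cQ_s$.
\end{assumption}

\begin{assumption}\label{ass:lip}
The set $S$ is the closure of a connected open set with Lipschitz boundary, and $\pi\ge\underline\pi$ almost everywhere on $S$.
\end{assumption}

These assumptions cover Example \ref{ex:shell} and allow $\cU=[0,1]^p$.
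The function $\pi$ need not be continuous anywhere, and the estimator does not use $S$.
Smoothness serves only to control remainders.
It does not determine $q_1^*$ in a hole, since the perturbations behind Proposition \ref{prop:only} are infinitely differentiable.

Write $\norm{\cdot}_k$ for the norm of the Sobolev space $H^k=H^k(\bR^p)$ or of $H^k\times H^k$, and $\norm{\cdot}_{-k}$ for the dual norm.
For $q\in\cQ$, the distribution of the implied rank $q_D^{-1}(Y)$ given $Z=z$ and its distance from $\mu$ are
\[
R_z(q)\coloneqq\sum_d(q_d^{-1})_\#P_{d,z},\qquad \varepsilon(q)\coloneqq\max_z\norm{R_z(q)-\mu}_{-t}.
\]
We split an i.i.d.\ sample of size $2n$ into halves.
Let $\hat P_{d,z}$ and $\hat\varepsilon$ be the empirical versions of $P_{d,z}$ and $\varepsilon$ in the first half.
The pilot estimator is any measurable $\hat q\in\cQ_s$ with $\hat\varepsilon(\hat q)\le\inf_{\cQ_s}\hat\varepsilon+n^{-1/2}$.

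Fix a unit vector $e$, and let $A_d\coloneqq(Dq_d^*)^{-1}$.
For $g=(g_0,g_1)$ and $\chi=(\chi_0,\chi_1)$ in $H^m\times H^m$, define
\begin{align*}
\cB(g,\chi)&\coloneqq\int\nabla g_0'A_0\nabla\chi_0\,d\mu+\int\nabla g_1'(A_1\nabla\chi_1-A_0\nabla\chi_0)\,d\gamma,\\
\ell(\chi)&\coloneqq\int e'(\nabla\chi_1-\nabla\chi_0)\,d\mu .
\end{align*}
Up to sign, $\cB$ is the derivative of the moment restrictions with respect to the potentials, and $\ell$ is the derivative of $e'\theta$.
Define $\hat\cB$ by substituting $\hat A_d\coloneqq(D\hat q_d)^{-1}$ and $\hat\gamma\coloneqq(\hat q_1^{-1})_\#\hat P_{1,1}$.
With $h\coloneqq n^{-1/6}$, let $\hat g$ minimize the strongly convex quadratic
\[
J(g)\coloneqq h^{-2}\bigl\|\hat\cB(g,\cdot)-\ell\bigr\|_{-m}^2+\norm g_1^2+h^2\norm g_m^2 .
\]

In the second half of the sample, compute $\hat U_i\coloneqq\hat q_{D_i}^{-1}(Y_i)$.
Put $\psi_0\coloneqq\hat g_0-\hat g_1$ and $\psi_1\coloneqq\hat g_1$.
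Let $\bar\psi_z$ and $\hat\sigma_z^2$ be the sample mean and variance of $\psi_z(\hat U_i)$ over the $n_z$ observations with $Z_i=z$.
The estimator of $e'\theta^*$ and its standard error are
\[
\hat\theta_e\coloneqq e'\theta(\hat q)+\bar\psi_0+\bar\psi_1-\int\hat g_0\,d\mu,\qquad
\widehat{\mathrm{se}}\coloneqq\left(\frac{\hat\sigma_0^2}{n_0}+\frac{\hat\sigma_1^2}{n_1}\right)^{1/2}.
\]

\subsection{Asymptotic Properties}

\begin{theorem}\label{thm:est}
(i) Under Assumptions \ref{ass:collar} and \ref{ass:smooth}, $\theta(\hat q)-\theta^*=O_P(n^{-1/4})$.
(ii) If Assumption \ref{ass:lip} also holds, then
\[
\widehat{\mathrm{se}}=O_P(n^{-1/2})\qquad\text{and}\qquad\frac{\hat\theta_e-e'\theta^*}{\widehat{\mathrm{se}}}\overset{d}{\to}N(0,1).
\]
\end{theorem}

Part (i) leaves selection unrestricted outside the collar.
Part (ii) gives conventional confidence intervals, even though $q_1^*$ cannot in general be estimated consistently in a hole.

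\section{Concluding Remarks}\label{sec:conc}

With several outcomes, the IV quantile model ties different ranks together.
Compliers who surround a region reveal the average effect within it, and always-takers within it can obscure the effect on the compliers.
Both conclusions rest on the gradient structure, and identification of the ATE without overlap also requires a reference density that is flat on the holes.
A researcher who adopts a uniform reference is therefore making an identifying assumption that should be defended as such.

Our estimation result establishes what is statistically possible.
The pilot problem is nonconvex, the required smoothness is high, and we make no claim about efficiency or finite-sample performance.

\appendix

\section{Preliminaries}\label{app:prelim}

We use the following published results.

\begin{itemize}
\item[(F1)] A cyclically monotone map $q$ on $\cU$ satisfies $q(u)\in\partial\varphi(u)$ on $\cU$ for a proper lower semicontinuous convex $\varphi$.
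The graph of $\partial\varphi$ is closed, and $\partial\varphi(u)=\{\nabla\varphi(u)\}$ for almost every $u\in\cU$ (Rockafellar, 1970, Sections 24--25).

\item[(F2)] Let $\rho$ be an absolutely continuous probability measure.
Two gradients of convex functions with the same image of $\rho$ agree $\rho$-almost everywhere (McCann, 1995).

\item[(F3)] If $S$ is compact and $|\kappa(x)-\kappa(y)|\le C\norm{x-y}^2$ on $S$, then there is $\tilde\kappa\in C^1(\bR^p)$ with Lipschitz gradient such that $\tilde\kappa=\kappa$ and $\nabla\tilde\kappa=0$ on $S$.
This is a case of Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4).

\item[(F4)] A bounded Lipschitz domain $G$ has a linear extension operator that is bounded from $W^{k,r}(G)$ to $W^{k,r}(\bR^p)$ for every integer $k\ge0$ and $1\le r\le\infty$ (Stein, 1970, Chapter VI, Theorem 5).

\item[(F5)] For $k>p/2$, the space $H^k$ is an algebra, and $H^{k+j}$ embeds in the functions with $j$ bounded continuous derivatives.
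Also, $H^1$ embeds in $L^{2+2/p}$, and $\norm g_k\le C\norm g_1^{(s-k)/(s-1)}\norm g_s^{(k-1)/(s-1)}$ for $1\le k\le s$ (Adams and Fournier, 2003).

\item[(F6)] On the closed unit ball, the Neumann problem $\Delta\chi=a$, $\partial_n\chi=b$ with $a\in C^{1,1/2}$ and $b\in C^{2,1/2}$ has a solution in $C^{3,1/2}$ if and only if $\int a=\int b$.
The solution is unique up to a constant (Gilbarg and Trudinger, 2001, Section 6.7).
\end{itemize}

\section{Stability of the moment restrictions}\label{app:stab}

\subsection{Setup and theorem}

For $q\in\cQ$, normalize all potentials to vanish at the origin, and define
\[
\kappa_d\coloneqq\varphi_d-\varphi_d^*,\qquad v_d(u)\coloneqq q_d^{-1}(q_d^*(u))-u .
\]
The implied rank is then $U+v_D(U)$.
Hence, for every continuous $g$,
\begin{align}
\int g\,d(R_0(q)-\mu)&=\int[g(u+v_0)-g(u)](1-\pi_0)\,d\mu+\int[g(u+v_1)-g(u)]\pi_0\,d\mu,\label{eq:R0}\\
\int g\,d(R_1(q)-R_0(q))&=\int[g(u+v_1)-g(u+v_0)]\,d\gamma .\label{eq:R1}
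\end{align}

\begin{lemma}\label{lem:point}
For all $u,x\in\bR^p$, writing $v_d=v_d(u)$, we have
\begin{gather}
\lo\norm{v_d}^2\le-v_d'\nabla\kappa_d(u),\qquad \lo\norm{v_d}\le\norm{\nabla\kappa_d(u)}\le\hi\norm{v_d},\label{eq:p1}\\
\lo\norm{v_d}^2\le\kappa_d(u)-\kappa_d(u+v_d),\label{eq:p2}\\
|\kappa_d(u+x)-\kappa_d(u)|\le\hi\norm{v_d}\norm x+\hi\norm x^2/2 .\label{eq:p3}
\end{gather}
\end{lemma}

\begin{proof}
The identity $\nabla\kappa_d(u)=q_d(u)-q_d(u+v_d)$ gives \eqref{eq:p1}.
Together with $\norm{D^2\kappa_d}\le\hi$, it gives \eqref{eq:p3}.
For \eqref{eq:p2}, let $y=q_d^*(u)=q_d(u+v_d)$ and add the inequalities
\[
\varphi_d(u)\ge\varphi_d(u+v_d)-y'v_d+\tfrac12\lo\norm{v_d}^2,\qquad
\varphi_d^*(u+v_d)\ge\varphi_d^*(u)+y'v_d+\tfrac12\lo\norm{v_d}^2 .\qedhere
\]
\end{proof}

Let $G_0\coloneqq\Int\cU$.
Under Assumption \ref{ass:lip}, let $G_1$ be the open set named there.
Let $\bar\kappa_d\in H^s$ be the extension (F4) from $G_d$ of $\kappa_d$ minus its mean over $G_d$, and put $\bar\kappa\coloneqq(\bar\kappa_0,\bar\kappa_1)$.
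This operation discards the values of $\kappa_1$ in the holes.
Below, $C$ denotes constants that do not depend on $q$ or $n$.

\begin{theorem}\label{thm:stab}
Suppose that Assumptions \ref{ass:collar} and \ref{ass:smooth} hold, and let $q\in\cQ_s$.
\begin{itemize}
\item[(i)] $\norm{\theta(q)-\theta^*}\le C\varepsilon(q)^{1/2}$.
\item[(ii)] Under Assumption \ref{ass:lip}, $\norm{\bar\kappa}_m\le C\varepsilon(q)^{(4t+1)/(6t+1)}$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:stab}}

\begin{proof}
Write $\varepsilon=\varepsilon(q)$, $a_0=\norm{v_0}_{L^2(\mu)}$, $a_1=\norm{v_1}_{L^2(\gamma)}$, and $a=a_0+a_1$.
Recall that $\pi_0=0$ and $\gamma\le\mu$.

(i) By \eqref{eq:p1}, the points $u$ and $u+v_d(u)$ with $u\in\cU$ lie in a ball that does not depend on $q$.
After multiplication by a fixed cutoff equal to one on that ball, $\kappa_d$ has $H^t$ norm at most $C$.
Take $g=\kappa_0$ in \eqref{eq:R0} and $g=\kappa_1$ in \eqref{eq:R1}.
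By \eqref{eq:p2} and \eqref{eq:p3},
\[
\lo a_0^2\le C\varepsilon,\qquad \lo a_1^2\le C\varepsilon+\hi a_0a_1+\hi a_0^2/2 .
\]
Thus $a\le C\varepsilon^{1/2}$.
By \eqref{eq:reweight} and \eqref{eq:p1},
\[
\norm{\theta(q)-\theta^*}=\norm{\int M\nabla\kappa_1\,d\bar\gamma-\int\nabla\kappa_0\,d\mu}\le Ca .
\]

(ii) The Poincar\'e inequality on $G_d$, the lower bound on $\pi$, \eqref{eq:p1}, and (F4) give $\norm{\bar\kappa}_1\le Ca$.
Since $\norm{\bar\kappa}_s\le C$, (F5) yields
\begin{equation}\label{eq:interp}
\norm{\bar\kappa}_k\le Ca^{(s-k)/(s-1)},\qquad1\le k\le s .
\end{equation}
For $u\in G_d$ and any $x\in\bR^p$, we have
\[
|\bar\kappa_d(u+x)-\bar\kappa_d(u)-x'\nabla\kappa_d(u)|\le C\norm{\bar\kappa}_m\norm x^2 .
\]
Now take $g=\bar\kappa_0$ in \eqref{eq:R0} and $g=\bar\kappa_1$ in \eqref{eq:R1}.
By \eqref{eq:p1},
\[
\lo a_0^2\le\varepsilon\norm{\bar\kappa}_t+C\norm{\bar\kappa}_ma^2,\qquad
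\lo a_1^2\le\hi a_0a_1+2\varepsilon\norm{\bar\kappa}_t+C\norm{\bar\kappa}_ma^2 .
\]
Therefore $a^2\le C\varepsilon\norm{\bar\kappa}_t+C\norm{\bar\kappa}_ma^2$.
If $\varepsilon$ is below a fixed threshold, then $a\le C\varepsilon^{1/2}$ and \eqref{eq:interp} allow us to absorb the last term.
We obtain $a^2\le C\varepsilon a^{(s-t)/(s-1)}$, that is, $a\le C\varepsilon^{(s-1)/(s+t-2)}$.
The claim follows from \eqref{eq:interp}, because $(s-m)/(s+t-2)=(4t+1)/(6t+1)$.
Above the threshold, it follows from $\norm{\bar\kappa}_m\le C$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

The first lemma is the argument of Kono (2026, Section 3.2), stated without a support condition.

\begin{lemma}\label{lem:oe}
Under one-sided noncompliance, a cyclically monotone pair $q$ is observationally equivalent to $q^*$ if and only if
\begin{equation}\label{eq:oe}
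q_0=q_0^*\quad\mu\text{-a.e.}\qquad\text{and}\qquad q_1=q_1^*\quad\gamma\text{-a.e.}
\end{equation}
\end{lemma}

\begin{proof}
If \eqref{eq:oe} holds, then $Y=q_D(U)$ almost surely.
Conversely, take $(\tilde U,\tilde D,\tilde Z)$ as in Definition \ref{def:oe}, and let $\tilde\gamma\coloneqq\bP(\tilde U\in\cdot,\tilde D=1\mid\tilde Z=1)\le\mu$.
Since $(q_0)_\#\mu=P_{0,0}=(q_0^*)_\#\mu$, (F2) gives the first equality in \eqref{eq:oe}.
Then $(q_0^*)_\#(\mu-\tilde\gamma)=P_{0,1}=(q_0^*)_\#(\mu-\gamma)$, so $\tilde\gamma=\gamma$ because $q_0^*$ is a homeomorphism.
Finally, $(q_1)_\#\gamma=P_{1,1}=(q_1^*)_\#\gamma$, and (F2) applies again.
\end{proof}

\begin{lemma}\label{lem:hole}
Let $q_d$ be cyclically monotone on $\cU$ and equal to $q_d^*$ on a dense subset of a compact set $E\subset\cU$.
Then $q_d=q_d^*$ Lebesgue-almost everywhere on $E$.
If $p\ge2$ and $H$ is a bounded component of $\bR^p\setminus E$, then $H\subset\cU$, each coordinate of $q_d$ is essentially bounded on $H$ by $\max_\cU\norm{q_d^*}$, and
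\[
\int_H(q_d-q_d^*)\,du=0 .
\]
\end{lemma}

\begin{proof}
We divide the proof into three steps.

\noindent\textbf{Step 1}.
Let $\varphi$ be a potential of $q_d$ as in (F1), and put $\kappa\coloneqq\varphi-\varphi_d^*$.
The graph of $\partial\varphi$ is closed and $q_d^*$ is continuous, so $q_d^*(x)\in\partial\varphi(x)$ for every $x\in E$.
This proves the first claim.
For $x,y\in E$, it also gives
\[
\kappa(y)-\kappa(x)\ge q_d^*(x)'(y-x)-\varphi_d^*(y)+\varphi_d^*(x)\ge-\hi\norm{x-y}^2/2 .
\]
Exchanging $x$ and $y$ shows that (F3) applies on $E$.
Let $\tilde\kappa$ be the resulting extension.

\noindent\textbf{Step 2}.
A line parallel to the $i$th axis meets $H$ in at most countably many bounded open intervals, whose endpoints lie in $\partial H\subset E$.
Hence $H\subset\cU$ by convexity.
On the closure of such an interval, $\varphi$ is finite and convex, and $q_d^*$ is a subgradient at both endpoints.
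So $\varphi$ is Lipschitz there, with slopes between the values of the $i$th coordinate of $q_d^*$ at the endpoints.
This proves the bound on $q_d$.
Since $\kappa-\tilde\kappa$ vanishes at both endpoints, $\partial_i(\kappa-\tilde\kappa)$ integrates to zero over the interval.
By Fubini's theorem,
\[
\int_H(q_d-q_d^*)\,du=\int_H\nabla\tilde\kappa\,du .
\]

\noindent\textbf{Step 3}.
Let $V\coloneqq\mathbf 1_H\nabla\tilde\kappa$.
As $\nabla\tilde\kappa$ is Lipschitz and vanishes on $\partial H$, the field $V$ is Lipschitz on $\bR^p$ with compact support.
Almost everywhere on $H$, its derivative is the symmetric matrix $D^2\tilde\kappa$.
Almost everywhere outside $H$, its derivative is zero, because a Lipschitz function has zero derivative almost everywhere on its zero set.
Given $i$, choose $j\ne i$, which is possible since $p\ge2$.
Integrating by parts twice,
\[
\int V^i\,du=-\int u^j\partial_jV^i\,du=-\int u^j\partial_iV^j\,du=0 .\qedhere
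\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $q$ be observationally equivalent to $q^*$.
A set of full measure is dense in the support of the measure.
Lemmas \ref{lem:oe} and \ref{lem:hole} therefore show that $q_0=q_0^*$ almost everywhere on $\cU$ and $q_1=q_1^*$ almost everywhere on $S$.
This proves sufficiency in (i).

Under the condition in (ii), $w$ vanishes on the unbounded component of $\bR^p\setminus S$ and equals a constant $w_H$ on each of the countably many holes $H$.
By Lemma \ref{lem:hole} with $E=S$, the function $q_1w$ is integrable and
\[
\theta_w(q)-\theta_w(q^*)=\sum_Hw_H\int_H(q_1-q_1^*)\,du=0 .
\]

For necessity, suppose that $\theta_w$ is identified in $\cQ$, and let $\chi\in C_c^\infty(\bR^p\setminus S)$.
For small $|\delta|$, the pair
\begin{equation}\label{eq:perturb}
(q_0^*,\ q_1^*+\delta\nabla\chi)
\end{equation}
belongs to $\cQ$ and satisfies \eqref{eq:oe}.
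Hence $\int w\nabla\chi\,du=0$.
The distributional gradient of $w$ thus vanishes on $\bR^p\setminus S$, so $w$ is constant on each component.
If $p=1$, the pair $(q_0^*,q_1^*+\delta\chi)$ also belongs to $\cQ$.
Then $\int w\chi\,du=0$ for all such $\chi$, and $w=0$ almost everywhere outside $S$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:ate}}

\begin{proof}
If $\partial\cU\subset S$, each component of $\bR^p\setminus S$ lies either inside or outside $\cU$, so $f$ is constant on it.
Otherwise, some ball centered on $\partial\cU$ misses $S$, and $f$ takes two values on subsets of that ball of positive volume.
Thus (a) and (b) are equivalent by Theorem \ref{thm:main}.
The homeomorphism $q_0^*$ of $\bR^p$ maps $\cU$ onto $\mathcal Y_0$ and $S$ onto $\supp\nu_0$, so (b) and (c) are equivalent.
\end{proof}

\subsection{Proof of Proposition \ref{prop:only}}

\begin{proof}
The first claim follows from \eqref{eq:perturb} with $\nabla\chi(u)\ne0$.
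For the second, $\int F(q_1^*+\delta\nabla\chi)\,d\mu$ is constant near $\delta=0$.
Differentiating twice gives $\int\nabla\chi'D^2F(q_1^*)\nabla\chi\,d\mu=0$.
Let $\zeta\in C_c^\infty(\Int\cU\setminus S)$ and $x\in\bR^p$.
Add this identity for $\chi=\zeta\cos(x'u)$ and $\chi=\zeta\sin(x'u)$, and subtract it for $\chi=\zeta$.
The result is
\[
\int\zeta^2\,x'D^2F(q_1^*)\,x\,d\mu=0 .
\]
Since $\zeta$ and $x$ are arbitrary and $\supp\mu=\cU$, the claim follows by continuity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weights}}

\begin{proof}
Let $V\coloneqq\nabla\chi$ and $\zeta\coloneqq1-\eta$.
Because $DV$ is symmetric,
\[
\sum_j\partial_j(\zeta u^jV^i)-\partial_i(\zeta\,u'V)=(p-1)\zeta V^i+(u'\nabla\zeta)V^i-(\partial_i\zeta)\,u'V .
\]
The left side integrates to zero over $\cU$, since $\zeta$ is Lipschitz and vanishes on $\partial\cU$.
The right side is the $i$th coordinate of $(p-1)(V-\pi MV/c)$.
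This proves \eqref{eq:reweight}.
Linear $\chi$ and $\chi=\varphi_1^*-\varphi_0^*$ give its two stated consequences.
They imply
\[
\theta^*-\wald=\int(M-I)(\tau-\wald)\,d\bar\gamma,
\]
and the Cauchy--Schwarz inequality gives the first bound in \eqref{eq:wald}.

The second bound is a standard stability argument (Gigli, 2011; Manole et al., 2024), which we include for completeness.
Let $\phi(u)\coloneqq\varphi_0^*(u)+u'\wald$, let $\phi^\dagger$ be its convex conjugate, and put $\Gamma(u,y)\coloneqq\phi(u)+\phi^\dagger(y)-u'y$.
The Hessian bounds give
\[
\frac{\norm{y-\nabla\phi(u)}^2}{2\hi}\le\Gamma(u,y)\le\frac{\norm{y-\nabla\phi(u)}^2}{2\lo}.
\]
Let $(X_0,X_1)$ be an optimal coupling of $\nu_0$ and $\nu_1$, and set $U^c\coloneqq(q_0^*)^{-1}(X_0)\sim\bar\gamma$.
Both $X_1$ and $q_1^*(U^c)$ have distribution $\nu_1$, so the Fenchel inequality for $\varphi_1^*$ gives $\bE[X_1'U^c]\le\bE[q_1^*(U^c)'U^c]$.
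Hence $\bE\,\Gamma(U^c,q_1^*(U^c))\le\bE\,\Gamma(U^c,X_1)$, and
\[
\int\norm{\tau-\wald}^2d\bar\gamma\le K\,\bE\norm{X_1-X_0-\wald}^2=K\left(W_2^2(\nu_0,\nu_1)-\norm{\wald}^2\right).
\]

For the ball, take $S$ as the collar and $\eta(u)=(1-r^p\norm u^{-p})/c$ on $S$.
Substitution in \eqref{eq:M} gives the matrix in \eqref{eq:ball}.
Under $\bar\gamma$, the variable $\norm u^p$ is uniform on $[r^p,1]$ and independent of the direction $u/\norm u$, which is uniform on the sphere.
The mean of $r^{2p}\norm u^{-2p}$ is therefore $r^p=1-c$, and the mean of $(I-puu'/\norm u^2)^2$ is $(p-1)I$.
This gives $\omega^2$.
Finally, for a unit vector $e$, the field $(M-I)e$ on $S$ is the gradient of $r^pe'u\norm u^{-p}/(p-1)$, which has a smooth compactly supported extension from $S$.
So some $q^*\in\cQ$ has $\tau=\delta(M-I)e$ on $S$ with $\delta\ne0$.
Then $\wald=0$ and $\theta^*=\delta\omega^2e$, and the first inequality in \eqref{eq:wald} is an equality.
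\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

\begin{proof}
We start with (i).
It suffices to show that \eqref{eq:oe} still characterizes observational equivalence in $\cQ$, since the proof of Theorem \ref{thm:main} then applies.
If \eqref{eq:oe} holds, then $Y=q_D(U)$ almost surely, because $\pi_0,\pi_1\le2\pi$.

Conversely, let $q\in\cQ$ be observationally equivalent, so that $R_0(q)=R_1(q)=\mu$.
Put $x_d\coloneqq\norm{v_d}_{L^2(\gamma)}$.
Taking $g=\kappa_1$ in \eqref{eq:R1} and using \eqref{eq:p2} and \eqref{eq:p3}, we get $x_1^2\le Kx_0x_1+Kx_0^2/2$.
Hence $x_1\le2Kx_0$.
Taking $g=\kappa_0$ in \eqref{eq:R0} and using $\pi\le1-\pi_0$, we get
\[
x_0^2\le\int\norm{v_0}^2(1-\pi_0)\,d\mu\le\frac{Kx_0x_1+Kx_1^2/2}{8K^3}\le\frac{x_0^2}{2}.
\]
So $x_0=x_1=0$ and the integral vanishes.
Since $\pi_0<1$, this gives \eqref{eq:oe}.

\medskip
For (ii), we translate the ranks of the always-takers by a small vector $b$ and adjust the other ranks.

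\noindent\textbf{Step 1}.
Consider the equations
\begin{equation}\label{eq:MA}
(1-\epsilon\beta(\nabla\phi))\det D^2\phi=k\,(1-\epsilon\beta(u-b))\ \text{ in }\cU,\qquad\norm{\nabla\phi}^2=1\ \text{ on }\partial\cU,
\end{equation}
for $k\in\bR$ and $\phi\in C^{3,1/2}(\cU)$ with $\phi(0)=0$.
The differences of the two sides define a smooth map of $(\phi,k,\epsilon,b)$ into $C^{1,1/2}(\cU)\times C^{2,1/2}(\partial\cU)$.
The pair $(\norm u^2/2,1)$ is a solution whenever $\epsilon=0$ or $b=0$.
At $(\epsilon,b)=(0,0)$, the derivative in $(\phi,k)$ is $(\chi,l)\mapsto(\Delta\chi-l,2\partial_n\chi)$, an isomorphism by (F6).
The implicit function theorem gives a solution that is smooth in $(\epsilon,b)$ near zero.
It equals $(\norm u^2/2,1)$ when $\epsilon=0$ or $b=0$, so
\begin{equation}\label{eq:expand}
\phi=\norm u^2/2+\epsilon\chi_b+O\bigl(\epsilon\norm b(\epsilon+\norm b)\bigr)\quad\text{in }C^{3,1/2}(\cU),
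\end{equation}
where $\chi_b$ is linear in $b$.

The map $\nabla\phi$ is injective and sends the unit sphere into itself.
By invariance of domain, it maps the sphere onto itself, and hence $\cU$ onto $\cU$.
Integrating \eqref{eq:MA} shows that $k=1$.
Thus $\nabla\phi$ transports $(1-\epsilon\beta(\cdot-b))\mu$ to $(1-\epsilon\beta)\mu$.

\noindent\textbf{Step 2}.
Let $\zeta$ be a smooth function equal to one for $\norm u\le1/4$ and to zero for $\norm u\ge3/8$.
Define
\begin{gather*}
\varphi_0\coloneqq\phi,\qquad\varphi_1\coloneqq2(1-\zeta)\phi+\zeta\norm{u-b}^2,\\
\tilde\pi_0\coloneqq\epsilon\beta(\cdot-b),\qquad\tilde\pi_1\coloneqq\tilde\pi_0+\mathbf 1_{\tilde S},\qquad\tilde S\coloneqq(\nabla\phi)^{-1}(S).
\end{gather*}
For small $(\epsilon,b)$, the function $\varphi_d-\varphi_d^*$ is small in $C^3(\cU)$.
Extending it by (F4) gives $q\in\cQ$.
Moreover, $\tilde\pi_0$ is supported in $\{\norm u<1/4\}$, where $q_1(u)=2(u-b)$.
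Both $S$ and $\tilde S$ lie in $\{\norm u>3/8\}$, where $q_1=2q_0$.

Step 1 now gives $(q_0)_\#((1-\tilde\pi_0)\mu)=P_{0,0}$, and the formula for $q_1$ near the origin gives $(q_1)_\#(\tilde\pi_0\mu)=P_{1,0}$.
Restricting the first identity to $\tilde S$ gives $(q_0)_\#(\mathbf 1_{\tilde S}\mu)=\gamma=c\nu_0$, and therefore $(q_1)_\#(\mathbf 1_{\tilde S}\mu)=c\nu_1$.
Thus $q$, with treatment probabilities $\tilde\pi_z$, reproduces all four measures $P_{d,z}$.

\noindent\textbf{Step 3}.
Let $\bar\beta\coloneqq\int\beta\,d\mu>0$.
Differentiating \eqref{eq:MA} in $\epsilon$ and $b$ gives $\Delta\chi_b=b'\nabla\beta$ and $\partial_n\chi_b=0$.
Let $N$ be a smooth radial solution of $\Delta N=\beta$, so that $\nabla N=(\bar\beta/p)u\norm u^{-p}$ for $\norm u\ge1/8$.
Then $b'\nabla N+(\bar\beta/p)(p-1)b'u$ solves the same Neumann problem.
Up to a constant, therefore,
\[
\chi_b(u)=\frac{\bar\beta}{p}\left(\norm u^{-p}+p-1\right)b'u\qquad\text{for }\norm u\ge1/8 .
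\]
Given $u\in S$, choose $b\ne0$ orthogonal to $u$.
Then $b'\nabla\chi_b(u)\ge\bar\beta\norm b^2$.
By \eqref{eq:expand}, $q_0(u)\ne u$ whenever $\epsilon>0$ and $\norm b$ are below a threshold that does not depend on $u$.
Since $q_1(u)=2q_0(u)$, all three quantities in the statement differ from their true values.

Next, $\varphi_1-2\varphi_0$ vanishes near $\partial\cU$, so $\theta(q)=\int q_0\,d\mu$.
The measure $P_{0,0}$ has first moment zero, and hence
\[
\theta(q)=\int q_0\tilde\pi_0\,d\mu=\epsilon\bar\beta\bigl(b+O(\epsilon\norm b)\bigr).
\]
As $b$ ranges over a fixed small ball, $\norm{\theta(q)}$ takes every value in an interval $[0,c_0\epsilon]$ by continuity.
The observed distribution and $\mu$ are invariant under orthogonal transformations, and so is the set of values of $\theta$.
It therefore contains a ball of radius $c_0\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

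\begin{proof}
We divide the proof into five steps.

\noindent\textbf{Step 1: the pilot estimator}.
Point masses are uniformly bounded in the Hilbert space $H^{-t}$.
A variance calculation thus gives
\[
\xi_n\coloneqq\max_{d,z}\bigl\|\hat P_{d,z}-P_{d,z}\bigr\|_{-t}=O_P(n^{-1/2}).
\]
Uniformly over $q\in\cQ_s$, the map $q_d^{-1}$ is bi-Lipschitz and has bounded derivatives of orders $1,\dots,t$.
By the chain rule,
\begin{equation}\label{eq:comp}
\norm{g\circ q_d^{-1}}_t\le C\norm g_t .
\end{equation}
Hence $\sup_{\cQ_s}|\hat\varepsilon-\varepsilon|\le C\xi_n$.
Since $\varepsilon(q^*)=0$, we have $\varepsilon(\hat q)=O_P(n^{-1/2})$, and Theorem \ref{thm:stab}(i) proves claim (i).

From now on, impose Assumption \ref{ass:lip} and use the notation of Appendix \ref{app:stab} with $q=\hat q$.
The exponent in Theorem \ref{thm:stab}(ii) exceeds $2/3$, so
\[
\delta_n\coloneqq\norm{\bar\kappa}_m+\xi_n=o_P(n^{-1/3})=o_P(h^2).
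\]
By (F5) and \eqref{eq:p1}, the quantities $\norm{v_d}$, $\norm{D^2\kappa_d}$, and $\|\hat A_d-A_d\|$ are at most $C\delta_n$ on $G_d$.
Note that $G_1\subset G_0$ and that $\gamma$ is concentrated on $G_1$.

\noindent\textbf{Step 2: a comparison function}.
We claim that there is a nonrandom $g^h\in H^m\times H^m$ with
\begin{equation}\label{eq:gh}
\norm{g^h}_1\le C,\qquad\norm{g^h}_m\le C/h,\qquad\norm{\cB(g^h,\cdot)-\ell}_{-m}\le Ch .
\end{equation}
By the Lax--Milgram theorem, we can successively find $g_1^h\in H^m(G_1)$ and $g_0^h\in H^m(G_0)$ such that
\begin{align*}
\int(\nabla g_1^h)'A_1\nabla\chi_1\,d\gamma+h^2\langle g_1^h,\chi_1\rangle_{H^m(G_1)}&=\int e'M\nabla\chi_1\,d\bar\gamma,\\
\int(\nabla g_0^h)'A_0\nabla\chi_0\,d\mu+h^2\langle g_0^h,\chi_0\rangle_{H^m(G_0)}&=\int(\nabla g_1^h)'A_0\nabla\chi_0\,d\gamma-\int e'\nabla\chi_0\,d\mu
\end{align*}
for all $\chi_d\in H^m(G_d)$.
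Taking $\chi_d=g_d^h$, first for $d=1$ and then for $d=0$, gives
\[
\norm{\nabla g_d^h}_{L^2(G_d)}+h\norm{g_d^h}_{H^m(G_d)}\le C .
\]
Taking $\chi_d=1$ shows that $g_d^h$ has mean zero on $G_d$.
The Poincar\'e inequality and the extension (F4) give the first two bounds in \eqref{eq:gh}.
For $\chi\in H^m\times H^m$, adding the two equations and using \eqref{eq:reweight} yields
\[
\cB(g^h,\chi)-\ell(\chi)=-h^2\sum_d\langle g_d^h,\chi_d\rangle_{H^m(G_d)},
\]
which gives the third.

\noindent\textbf{Step 3: the estimated correction}.
Let $F\coloneqq\nabla g_1'(\hat A_1\nabla\chi_1-\hat A_0\nabla\chi_0)$.
The derivatives of $\hat A_d$ up to order $t+1$ are bounded, so (F5) gives $\norm F_{t+1}\le C\norm g_m\norm\chi_m$.
This also bounds the Lipschitz constant of $F$.
We have
\[
\int F\,d(\hat\gamma-\gamma)=\int F\circ\hat q_1^{-1}\,d(\hat P_{1,1}-P_{1,1})+\int[F(u+v_1)-F(u)]\,d\gamma .
\]
By \eqref{eq:comp} and the bounds at the end of Step 1, it follows that
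\[
|\hat\cB(g,\chi)-\cB(g,\chi)|\le C\delta_n\norm g_m\norm\chi_m .
\]
The event $\{\delta_n\le h^2\}$ has probability tending to one, and we work on it below.
There, $J(\hat g)\le J(g^h)\le C$ by \eqref{eq:gh}.
Using the last display once more, we conclude that \eqref{eq:gh} also holds for $\hat g$.

\noindent\textbf{Step 4: the bias}.
Condition on the first half of the sample and on the instruments in the second half.
By \eqref{eq:R0} and \eqref{eq:R1}, the conditional mean of $\hat\theta_e-e'\theta^*$ is
\begin{equation}\label{eq:bias}
e'(\theta(\hat q)-\theta^*)+\int[\hat g_0(u+v_0)-\hat g_0(u)]\,d\mu+\int[\hat g_1(u+v_1)-\hat g_1(u+v_0)]\,d\gamma .
\end{equation}
Since $\nabla\kappa_1=\nabla\bar\kappa_1$ on $G_1$, identity \eqref{eq:reweight} shows that the first term equals $\ell(\bar\kappa)$.
The error of $\hat q_1$ in the holes thus drops out exactly.

On $G_d$, Taylor's formula gives
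\[
-\nabla\kappa_d(u)=\hat q_d(u+v_d)-\hat q_d(u)=Dq_d^*(u)v_d+O(\delta_n^2).
\]
Hence $v_d=-A_d\nabla\bar\kappa_d+O(\delta_n^2)$ there.
Expanding $\hat g$ to second order shows that the two integrals in \eqref{eq:bias} sum to $-\cB(\hat g,\bar\kappa)+O(\norm{\hat g}_m\delta_n^2)$.
By Step 3, the absolute value of \eqref{eq:bias} is at most
\[
Ch\delta_n+C\delta_n^2/h=o_P(n^{-1/2}).
\]

\noindent\textbf{Step 5: the limit distribution}.
The maps $u\mapsto u+v_d(u)$ are uniformly bi-Lipschitz, so $R_z(\hat q)$ has a density bounded by $C$.
Since $\norm{\hat g}_1\le C$, (F5) bounds the conditional moments of $\psi_z(\hat U_i)$ of order $2+2/p$.

It remains to bound the variance from below.
Apply the third bound in \eqref{eq:gh} for $\hat g$ to $\chi_0=0$ and a fixed $\chi_1\in C_c^\infty(\bR^p)$ that equals $e'u$ on $\cU$.
For large $n$, it shows that $\hat g_1$ belongs to
\[
\left\{g\in H^1\ \Big|\ \norm g_1\le C,\ \int\nabla g'A_1e\,d\gamma\ge1/2\right\}.
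\]
This set is weakly compact in $H^1$, hence compact in $L^2(\mu)$ by Rellich's theorem.
It contains no function that is constant on $\cU$, so the variance under $\mu$ is bounded away from zero on it.
Moreover, $|\hat g_1(\hat U_i)-\hat g_1(U_i)|\le C\delta_n/h\le Ch$ almost surely.
The conditional variance of $\psi_1(\hat U_i)$ is therefore bounded away from zero for large $n$.

As $n_z/n\to\bP(Z=z)>0$, the conditional variance of $\hat\theta_e$ is of exact order $1/n$.
Lyapunov's central limit theorem applies conditionally.
The same moment bound shows that each $\hat\sigma_z^2$ differs from the corresponding conditional variance by $o_P(1)$.
Together with Step 4, this proves claim (ii).
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\hspace*{-1.5em}Adams, R. A. and J. J. F. Fournier (2003). \textit{Sobolev Spaces}, 2nd ed. Academic Press.

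Armstrong, M. (1996). Multiproduct nonlinear pricing. \textit{Econometrica} 64, 51--75.

Braun, M., A. Daoud, and J. M. Pe\~na (2026). Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948.

Brinch, C. N., M. Mogstad, and M. Wiswall (2017). Beyond LATE with a discrete instrument. \textit{Journal of Political Economy} 125, 985--1039.

Carlier, G., V. Chernozhukov, and A. Galichon (2016). Vector quantile regression: An optimal transport approach. \textit{Annals of Statistics} 44, 1165--1192.

Chernozhukov, V., I. Fern\'andez-Val, S. Han, and K. W\"uthrich (2024). Estimating causal effects of discrete and continuous treatments with binary instruments. arXiv:2403.05850.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. \textit{Econometrica} 73, 245--261.

Chernozhukov, V., W. K. Newey, and R. Singh (2022). Automatic debiased machine learning of causal and structural effects. \textit{Econometrica} 90, 967--1027.

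Ghosal, P. and B. Sen (2022). Multivariate ranks and quantiles using optimal transport: Consistency, rates and nonparametric testing. \textit{Annals of Statistics} 50, 1012--1037.

Gigli, N. (2011). On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \textit{Proceedings of the Edinburgh Mathematical Society} 54, 401--409.

Gilbarg, D. and N. S. Trudinger (2001). \textit{Elliptic Partial Differential Equations of Second Order}. Springer.

Hallin, M., E. del Barrio, J. Cuesta-Albertos, and C. Matr\'an (2021). Distribution and quantile functions, ranks and signs in dimension $d$: A measure transportation approach. \textit{Annals of Statistics} 49, 1139--1165.

Hashin, Z. and S. Shtrikman (1962). A variational approach to the theory of the effective magnetic permeability of multiphase materials. \textit{Journal of Applied Physics} 33, 3125--3131.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \textit{Econometrica} 62, 467--475.

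Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \textit{Econometrica} 78, 2021--2042.

Kono, H. (2026). Identification and estimation in a nonseparable instrumental variable model with multivariate outcomes. arXiv:2401.11422, version of September 2026.

Manole, T., S. Balakrishnan, J. Niles-Weed, and L. Wasserman (2024). Plugin estimation of smooth optimal transport maps. \textit{Annals of Statistics} 52, 966--998.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. \textit{Duke Mathematical Journal} 80, 309--323.

Mogstad, M., A. Santos, and A. Torgovitsky (2018). Using instrumental variables for inference about policy relevant treatment parameters. \textit{Econometrica} 86, 1589--1619.

Rochet, J.-C. and P. Chon\'e (1998). Ironing, sweeping, and multidimensional screening. \textit{Econometrica} 66, 783--826.

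Rockafellar, R. T. (1970). \textit{Convex Analysis}. Princeton University Press.

Santos, A. (2011). Instrumental variable methods for recovering continuous linear functionals. \textit{Journal of Econometrics} 161, 129--146.

Severini, T. A. and G. Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \textit{Journal of Econometrics} 170, 491--498.

Stein, E. M. (1970). \textit{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

Tan, J., J. Blanchet, and V. Syrgkanis (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

Vuong, Q. and H. Xu (2017). Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. \textit{Quantitative Economics} 8, 589--610.

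W\"uthrich, K. (2020). A comparison of two quantile models with endogeneity. \textit{Journal of Business \& Economic Statistics} 38, 443--456.

\endgroup

\end{document}
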